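# Consensusability of linear interconnected multi-agent systems without commuting Laplacians

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-agent system is consensusable if some distributed controller brings its agents to agreement. For physically coupled agents of order greater than one, the available spectral conditions require the physical and communication Laplacians to commute. We remove this requirement for identical, controllable, single-input, discrete-time agents on undirected graphs. When the coupling matrix is a multiple of the state matrix, we obtain a sufficient condition that strictly relaxes the one of Turan, Xu and Ferrari-Trecate. If, in addition, all modes are sufficiently unstable, we find in closed form the exact eigenratio below which every network with given spectral bounds is consensusable. For an arbitrary coupling matrix, antistable modes and a narrow physical spectrum, we determine this threshold up to an error quadratic in the width of that spectrum. In the same setting, under a nondegeneracy condition, four systems of the size of one agent decide the question exactly.

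## 1. Introduction

### 1.1 Motivation and state of the art

Agreement among agents is a basic task in networked control, and consensusability asks whether any protocol of a given type achieves it. Ma and Zhang (2010) study this property in continuous time. In discrete time, You and Xie (2011) show that controllable single-input agents are consensusable if

$$\mathcal M(A)\,\frac{\gamma_c-1}{\gamma_c+1}<1. \tag{1}$$

Here $\mathcal M(A)$ is the product of the moduli of the unstable eigenvalues of the state matrix, and $\gamma_c$ is the eigenratio of the communication Laplacian. Condition (1) is also necessary when $A$ has no stable eigenvalue.

In systems such as microgrids, agents also interact physically. Turan, Xu and Ferrari-Trecate (2020) model these as linear interconnected multi-agent systems (LIMASs), with a second Laplacian and a coupling matrix $A_p$. Their main result, Proposition 1 of that paper, is a sufficient condition that assumes commuting Laplacians and $A_p=\alpha A$. The journal version (Turan et al., 2021) adds a sufficient linear programming test for general $A_p$. Its conditions for non-scalar agents still assume commutativity, and removing this assumption is left open. Neither paper gives matching necessary and sufficient algebraic conditions for coupled non-scalar agents.

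Networks with several coupling layers also appear in synchronization theory. Sorrentino (2012) identifies cases in which the stability problem decouples, and del Genio et al. (2016) treat non-commuting layers through equations whose size grows with the network. These works analyze a given coupling rather than the existence of a gain.

### 1.2 Objectives and contributions

We aim at conditions that need no commutativity and, where possible, are exact. All results concern identical, controllable, single-input agents on undirected graphs.

1. For $A_p=\alpha A$, Proposition 1 gives a sufficient condition that strictly relaxes the main condition of Turan et al. (2020), even for commuting Laplacians. For every pair of graphs, its bound on the Mahler measure is the best possible.
2. For $A_p=\alpha A$ and sufficiently unstable modes (Assumption 2), Proposition 2 gives a closed-form necessary and sufficient condition for all LIMASs with given spectral bounds to be consensusable. It is also exact for an individual LIMAS if, for example, one of its graphs is complete with uniform weights.
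3. For arbitrary $A_p$, a narrow physical spectrum and no modes on the unit circle, Proposition 3 gives a sufficient condition that is uniform in the network size. If all modes are unstable, it is necessary for the class up to a second-order error. A further nondegeneracy condition then yields an exact four-system criterion.

Section 2 formulates the problem and Section 3 contains the results. Section 4 gives examples, and Section 5 concludes.

### 1.3 Notation

We write $\|\cdot\|$ for the spectral norm, $\otimes$ for the Kronecker product and $\mathbb T$ for the unit circle. A matrix is *Schur* if all its eigenvalues have modulus less than one, and *antistable* if all have modulus greater than one. Its Mahler measure is $\mathcal M(X)=\prod_j\max\{1,|\lambda_j(X)|\}$. The reversal of a real polynomial $p$ of degree $r$ is $p^*(z)=z^rp(1/z)$. In formulas with $\pm$ and $\mp$, upper signs go together.

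### 1.4 Preliminaries on algebraic graph theory

The Laplacian $\mathcal L$ of an undirected graph with $N\ge2$ nodes and nonnegative weights is positive semidefinite and annihilates $\mathbf 1$. Let the columns of $\Psi$ be an orthonormal basis of $\mathbf 1^\perp$. The *reduced Laplacian* $L=\Psi^\top\mathcal L\Psi$ is positive definite exactly when the graph is connected.

## 2. Problem Formulation

A LIMAS has a physical graph with Laplacian $\mathcal L_p$ and a connected communication graph with Laplacian $\mathcal L_c$. Its agents obey

$$x_i^+=Ax_i-A_p\sum_j[\mathcal L_p]_{ij}x_j+Bu_i,\qquad u_i=K\sum_j[\mathcal L_c]_{ij}x_j,$$

where $x_i\in\mathbb R^n$ and $u_i\in\mathbb R$. It is *consensusable* if some $K\in\mathbb R^{1\times n}$ gives $x_i-x_j\to0$ for all $i,j$ and all initial states. Projection onto $\mathbf 1^\perp$ shows that $K$ does so exactly when

$$\mathcal A_K=I\otimes A-L_p\otimes A_p+L_c\otimes BK$$

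is Schur.

**Problem 1.** Given a LIMAS, find conditions under which $\mathcal A_K$ is Schur for some $K$.

A condition stated through extreme eigenvalues applies to a whole class of networks. Fix $(A,A_p,B)$ and numbers $0\le\mu_1\le\mu_2$ and $0<\lambda_1\le\lambda_2$. Let $\mathcal R$ be the class of LIMASs, of any size, with

$$\operatorname{spec}L_p\subset[\mu_1,\mu_2],\qquad \operatorname{spec}L_c\subset[\lambda_1,\lambda_2].$$

Put $\gamma_c=\lambda_2/\lambda_1$ and $A_\mu=A-\mu A_p$, and consider three properties.

- **P1.** A single gain achieves consensus for all LIMASs in $\mathcal R$.
- **P2.** Every LIMAS in $\mathcal R$ is consensusable.
- **P3.** A single gain makes the four matrices $A_{\mu_i}+\lambda_jBK$, $i,j\in\{1,2\}$, Schur.

**Problem 2.** Find necessary and sufficient conditions for P2.

**Remark 1.** We always have P1 ⇒ P2 ⇒ P3. For the second implication, take $N=6$ and $J=I-\frac16\mathbf 1\mathbf 1^\top$. For $j=1,2,3$, let $V_j$ be the Laplacian of the single edge $\{2j-1,2j\}$ with weight $1/2$. The $V_j$ are projections onto mutually orthogonal lines in $\mathbf 1^\perp$. Hence

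$$\mathcal L_p=\mu_1J+(\mu_2-\mu_1)(V_1+V_3),\qquad \mathcal L_c=\lambda_1J+(\lambda_2-\lambda_1)(V_2+V_3)$$

are commuting Laplacians whose joint eigenvalues on $\mathbf 1^\perp$ are the four pairs $(\mu_i,\lambda_j)$.

We will use the transfer function $G_K(z,\mu)=K(zI-A_\mu)^{-1}B$ and the identity

$$\det(zI-A_\mu-\lambda BK)=\det(zI-A_\mu)\,\bigl(1-\lambda G_K(z,\mu)\bigr). \tag{2}$$

If $(A_\mu,B)$ is controllable, then $K\mapsto\det(zI-A_\mu)G_K(z,\mu)$ is a linear bijection onto the real polynomials of degree less than $n$.

## 3. Consensusability

We first treat coupling matrices proportional to $A$, and then arbitrary ones.

### 3.1 Proportional coupling: a sufficient condition

**Assumption 1.** The pair $(A,B)$ is controllable and $A_p=\alpha A$ with $\alpha\in\mathbb R$.

Set $\Theta=I-\alpha L_p$, $\alpha_{\max}=\|\Theta\|$ and $\bar A=\alpha_{\max}A$. We suppose $\alpha_{\max}>0$, since otherwise $K=0$ works.

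We use the following known result (Sinopoli et al., 2004; Schenato et al., 2007). If $(\bar A,B)$ is a controllable single-input pair and $1-\mathcal M(\bar A)^{-2}<\sigma\le1$, then some $P\succ0$ satisfies

$$\bar A^\top P\bar A-\sigma\bar A^\top PB(B^\top PB)^{-1}B^\top P\bar A\prec P. \tag{3}$$

The gain below has the form used by You and Xie (2011) and Turan et al. (2020).

**Proposition 1.** *Under Assumption 1, the LIMAS is consensusable if, for some $k\in\mathbb R$,*

$$\|\Theta-kL_c\|\;\mathcal M(\bar A)<\alpha_{\max}. \tag{4}$$

*One may take $K=-k(B^\top PB)^{-1}B^\top PA$, where $P$ solves (3) with $\sigma=1-\|\Theta-kL_c\|^2/\alpha_{\max}^2$.*

*Conversely, fix the graphs and $\alpha$. If $m\ge1$ and $m\min_k\|\Theta-kL_c\|\ge\alpha_{\max}$, then some agent satisfying Assumption 1 with $\mathcal M(\bar A)=m$ gives a LIMAS that is not consensusable.*

**Proof.** Let $d=\|\Theta-kL_c\|$. By (4), inequality (3) has a solution $P$. Let $\Pi=B(B^\top PB)^{-1}B^\top P$, the $P$-orthogonal projection onto the range of $B$. Then $BK=-k\Pi A$, so

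$$\mathcal A_K=\Theta\otimes(I-\Pi)A+(\Theta-kL_c)\otimes\Pi A.$$

The matrices $Q_1=A^\top P(I-\Pi)A$ and $Q_2=A^\top P\Pi A$ are positive semidefinite. Since $(I-\Pi)^\top P\Pi=0$, the cross terms vanish and

$$\mathcal A_K^\top(I\otimes P)\mathcal A_K=\Theta^2\otimes Q_1+(\Theta-kL_c)^2\otimes Q_2\preceq I\otimes(\alpha_{\max}^2Q_1+d^2Q_2).$$

The last factor is the left side of (3). Hence $\mathcal A_K$ is Schur.

For the converse, take $n=1$, $A=m/\alpha_{\max}$ and $B=1$. For every $K$, the matrix $\mathcal A_K=A\Theta+KL_c$ is symmetric and has norm at least one. ∎

**Remark 2.** Let $\alpha_i$ and $\lambda_{c,j}$ be the eigenvalues of $\Theta$ and $L_c$, and let $\alpha_{\min}=\min_i|\alpha_i|$. Let $[k-w,k+w]$ be the smallest interval containing all ratios $\alpha_i/\lambda_{c,j}$. The condition of Turan et al. (2020, Proposition 1) can be written as

$$\lambda_{c,\max}^2w^2+(\alpha_{\max}^2-\alpha_{\min}^2)<\alpha_{\max}^2/\mathcal M(\bar A)^2. \tag{5}$$

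Weyl's inequalities give $\|\Theta-kL_c\|\le\max_{i,j}|\alpha_i-k\lambda_{c,j}|\le\lambda_{c,\max}w$. Thus (5) implies (4).

The difference can be large. Suppose that all $\alpha_i$ are positive and $L_c$ is a multiple of $I$. Then (5) forces $1-\alpha_{\min}/\alpha_{\max}<\mathcal M(\bar A)^{-2}$, whereas (4) only requires $1-\alpha_{\min}/\alpha_{\max}<2\mathcal M(\bar A)^{-1}$.

### 3.2 Proportional coupling: the exact threshold

To solve Problem 2 we use a frequency-domain test. It is a version of the convex-hull Nyquist criteria of Lestas and Vinnicombe (2006) and Jönsson and Kao (2010). The new step will be to construct gains for which this test loses nothing.

**Lemma 1.** *Suppose that $A_\mu$ has no eigenvalue on $\mathbb T$ for $\mu\in[\mu_1,\mu_2]$. Let $K$ and $0<t_-<t_+$ satisfy:*

*(i) for each $z\in\mathbb T$, the convex hull of $\{G_K(z,\mu):\mu\in[\mu_1,\mu_2]\}$ does not meet $(t_-,t_+)$;*

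*(ii) $A_{\mu_0}+t_0^{-1}BK$ is Schur for some $\mu_0\in[\mu_1,\mu_2]$ and $t_0\in(t_-,t_+)$.*

*If $\gamma_c<t_+/t_-$, then P1 holds with the gain $cK$, where $c=(t_-t_+\lambda_1\lambda_2)^{-1/2}$.*

**Proof.** Consider the pairs $(X,Y)$ of real symmetric matrices of size $N-1$ with $\operatorname{spec}X\subset[\mu_1,\mu_2]$ and $\operatorname{spec}Y\subset(1/t_+,1/t_-)$. They form a convex set that contains $(L_p,cL_c)$ and $(\mu_0I,t_0^{-1}I)$. By (ii) and continuity, it suffices to show that $I\otimes A-X\otimes A_p+Y\otimes BK$ never has an eigenvalue $z\in\mathbb T$.

Suppose that it has one, with eigenvector $\xi$, and put $y=(Y\otimes K)\xi$. Then

$$(zI-I\otimes A+X\otimes A_p)\xi=(I\otimes B)y.$$

The matrix on the left is invertible, so $y\ne0$, and we normalize $\|y\|=1$. Let $v_j$ be orthonormal eigenvectors of $X$ with eigenvalues $\beta_j$. Solving for $\xi$ in $Y^{-1}y=(I\otimes K)\xi$ gives

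$$\bar y^\top Y^{-1}y=\sum_j|v_j^\top y|^2\,G_K(z,\beta_j).$$

The left side lies in $(t_-,t_+)$, which contradicts (i). ∎

Under Assumption 1, let $[a_1,a_2]=\{1-\alpha\mu:\mu\in[\mu_1,\mu_2]\}$.

**Assumption 2.** We have $a_1>0$, and $a_1A$ is antistable with eigenvalues $\nu_1,\dots,\nu_n$ such that

$$\prod_l|\nu_l|\ge3\Bigl(1+\sum_l\frac{|\nu_l|+1}{|\nu_l|-1}\Bigr). \tag{6}$$

For example, (6) holds if all $|\nu_l|\ge4$ and $n\ge2$, or if all $|\nu_l|\ge2$ and $n\ge6$. For large $n$, it suffices that all $|\nu_l|\ge1+2(\log n)/n$.

**Proposition 2.** *Under Assumptions 1 and 2, each of P1, P2 and P3 is equivalent to*

$$\gamma_c<\gamma^\star:=\frac{a_1|\det A|+a_1^{1-n}}{a_2|\det A|-a_2^{1-n}}. \tag{7}$$

**Proof.** By Remark 1, it suffices to prove P3 ⇒ (7) ⇒ P1.

*Step 1: necessity.* We follow the determinant argument of You and Xie (2011). With $k=-KA^{-1}B$,

$$\det(aA+\lambda BK)=a^{n-1}(a-k\lambda)\det A.$$

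Under P3, this has modulus less than one at $(a_2,\lambda_1)$ and at $(a_1,\lambda_2)$. Therefore

$$k\lambda_1|\det A|>a_2|\det A|-a_2^{1-n}>0,\qquad k\lambda_2|\det A|<a_1|\det A|+a_1^{1-n}.$$

Division gives (7).

*Step 2: construction of the gain.* Assume (7). Put $\bar a=\sqrt{a_1a_2}$, $h=\log(a_2/a_1)$ and $p(w)=\det(wI-\bar aA)$. Write $p(0)=\varepsilon D$, where $\varepsilon\in\{-1,1\}$ and $D=\bar a^n|\det A|$. With $m$ running through $-n/2,-n/2+1,\dots,n/2$, define

$$F(s)=e^{-ns/2}p(e^s)=\sum_mf_me^{ms},$$

$$H(s)=\sum_m\bigl[\tanh(mh)f_m+\varepsilon\operatorname{sech}(mh)f_{-m}\bigr]e^{ms},\qquad W=H/F.$$

The coefficient of $e^{ns/2}$ in $H$ is $E=\tanh(nh/2)+D\operatorname{sech}(nh/2)$. Hence $e^{ns/2}(EF-H)$ is a real polynomial in $e^s$ of degree less than $n$. By controllability, there is a $K$ with

$$K(e^sI-\bar aA)^{-1}B=E-W(s).$$

Write $1-\alpha\mu=\bar ae^{-x}$ with $|x|\le h/2$. Then

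$$G_K(e^{i\theta},\mu)=g_\theta(x):=e^x\bigl(E-W(x+i\theta)\bigr). \tag{8}$$

Set $t_\pm=e^{\mp h/2}(E\pm1)$. Since $E\pm1=(D\pm e^{\pm nh/2})\operatorname{sech}(nh/2)$, both numbers are positive and $t_+/t_-=\gamma^\star>1$. It remains to verify (i) and (ii) of Lemma 1.

The function $H$ was chosen for the following property. Let $s_\pm=\pm h/2+i\theta$. The coefficient of $e^{im\theta}$ in $(F\pm H)(s_\mp)$ is

$$\operatorname{sech}(mh)\bigl[e^{\pm mh/2}f_m\pm\varepsilon e^{\mp mh/2}f_{-m}\bigr].$$

It is real, and replacing $m$ by $-m$ multiplies it by $\pm\varepsilon$. Consequently,

$$\text{one of }(F+H)(s_-)\text{ and }(F-H)(s_+)\text{ is real, and the other is purely imaginary.} \tag{9}$$

*Step 3: estimates.* Put $\kappa_l=\frac12\frac{|\nu_l|+1}{|\nu_l|-1}>\frac12$ and $\kappa=\sum_l\kappa_l$. By (6),

$$E\ge De^{-nh/2}=\prod_l|\nu_l|\ge3(1+2\kappa).$$

The inequality $t_-<t_+$ gives $h<\log\frac{E+1}{E-1}<\frac2{E-1}$, so $\kappa h<1/3$.

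We have $F=\prod_l\varphi_l$ with $\varphi_l(s)=e^{s/2}-e^{h/2}\nu_le^{-s/2}$. For $\operatorname{Re}s\le h/2$, the number $v=e^{s-h/2}/\nu_l$ satisfies $|v|\le1/|\nu_l|$, and $\varphi_l'/\varphi_l=-\frac12\frac{1+v}{1-v}$. Thus

$$\Bigl|\frac{\varphi_l'}{\varphi_l}\Bigr|\le\kappa_l,\qquad \Bigl|\operatorname{Im}\frac{\varphi_l'}{\varphi_l}\Bigr|=\frac{|\operatorname{Im}v|}{|1-v|^2}\le\frac{|v|}{1-|v|^2}\le\frac{\kappa_l}2.$$

Since $\varphi_l''=\varphi_l/4$, we get $|\varphi_l^{(j)}|\le\kappa_l^j|\varphi_l|$ for all $j\ge0$. Leibniz's rule now gives, for $\operatorname{Re}s\le h/2$,

$$|F^{(j)}|\le\kappa^j|F|,\qquad|\operatorname{Im}(F'/F)|\le\kappa/2. \tag{10}$$

For a power series $\Phi(y)=\sum c_jy^j$ with $\hat\Phi:=\sum|c_j|3^{-j}<\infty$, let

$$F_\Phi(s)=\sum_m\Phi(mh)f_me^{ms}=\sum_jc_jh^jF^{(j)}(s).$$

The rearrangement is valid because $|mh|\le\kappa h<1/3$. By (10), $|F_\Phi|\le\hat\Phi|F|$ and $|F_\Phi'|\le\kappa\hat\Phi|F|$. For $\Phi=\tanh$, $\operatorname{sech}$ and $\operatorname{sech}-1$, the values of $\hat\Phi$ are $\tan\frac13$, $\sec\frac13$ and $\sec\frac13-1$.

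Now $H(s)=F_{\tanh}(s)+\varepsilon F_{\operatorname{sech}}(-s)$. On the strip $|\operatorname{Re}s|\le h/2$, we have $|F(-s)|=|F(-\bar s)|$. By (10), this differs from $|F(s)|$ by a factor of at most $e^{1/3}$. Since $\tan\frac13+e^{1/3}\sec\frac13<1.83$, we obtain $|H|\le1.83|F|$ and $|H'|\le1.83\kappa|F|$. Therefore, on the strip,

$$|W+W'|\le1.83(1+2\kappa)\le0.61E, \tag{11}$$

$$|H(s)-\varepsilon F(-s)|\le\bigl(e^{1/3}\tan\tfrac13+\sec\tfrac13-1\bigr)|F(-s)|<|F(-s)|. \tag{12}$$

*Step 4: condition (i).* Let $\mathcal C$ be the convex cone $\{\rho e^{i\phi}:\rho\ge0,\ |\phi|\le2/3\}$. Since $\sin\frac23>0.61$, inequality (11) gives $g_\theta'=e^x(E-W-W')\in\mathcal C$.

Suppose that some $t\in(t_-,t_+)$ lies in the convex hull of $g_\theta([-h/2,h/2])$. Then $t-g_\theta(-h/2)$ and $g_\theta(h/2)-t$ belong to $\mathcal C$. Hence

$$t_+-g_\theta(-h/2)=e^{-h/2}\frac{(F+H)(s_-)}{F(s_-)},\qquad g_\theta(h/2)-t_-=e^{h/2}\frac{(F-H)(s_+)}{F(s_+)}$$

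are nonzero elements of $\mathcal C$. By (10), $|\arg(F(s_-)/F(s_+))|\le\kappa h/2<1/6$. It follows that

$$\Bigl|\arg\frac{(F+H)(s_-)}{(F-H)(s_+)}\Bigr|<\frac43+\frac16<\frac\pi2,$$

which contradicts (9).

*Step 5: condition (ii).* Since $e^{-h/2}E<t_+$ and $e^{h/2}E>t_-$, there is $x_0\in[-h/2,h/2]$ with $t_0:=e^{x_0}E\in(t_-,t_+)$. Let $\mu_0$ correspond to $x_0$. By (2) and (8), the characteristic polynomial of $A_{\mu_0}+t_0^{-1}BK$ is a nonzero multiple of $e^{ns/2}H(s)$, where $e^s=e^{x_0}z$.

By (12) and Rouché's theorem, this polynomial has as many zeros in $|z|<1$ as $e^{ns/2}F(-s)=p^*(e^{x_0}z)$. All $n$ zeros of $p^*$ have modulus less than $e^{-h/2}$, so this number is $n$. ∎

**Remark 3.** Step 1 uses only the pairs $(a_2,\lambda_1)$ and $(a_1,\lambda_2)$. Consider one LIMAS and define $\mathcal R$ by its extreme eigenvalues. If both pairs are joint eigenvalues of $(\Theta,L_c)$, then under Assumptions 1 and 2 condition (7) is necessary and sufficient *for that LIMAS*. This happens if either graph is complete with uniform weights, or if $\mathcal L_p=\beta\mathcal L_c$ with $\alpha\beta\ge0$. For $\alpha=0$, condition (7) is (1).

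**Remark 4.** Some hypothesis like (6) is needed. Suppose that $a_1<a_2$, that $a_1A$ is antistable, and that $a_2^n|\det A|\le n-1$. Then $a|\det A|+a^{1-n}$ decreases on $[a_1,a_2]$. Step 1, with $(a_2,\lambda_2)$ in place of $(a_1,\lambda_2)$, gives a necessary bound strictly between $1$ and $\gamma^\star$. The next result does not require (6).

### 3.3 Arbitrary coupling matrices

**Assumption 3.** $\mathcal I\subset[0,\infty)$ is a compact interval. For each $\mu\in\mathcal I$, the pair $(A_\mu,B)$ is controllable, and $A_\mu$ is unstable with no eigenvalue on $\mathbb T$.

Let $[\mu_1,\mu_2]=[\bar\mu-\eta,\bar\mu+\eta]\subset\mathcal I$. Let $p$ now be the monic polynomial, of degree $r$, whose zeros are the unstable eigenvalues of $A_{\bar\mu}$. Write $p(0)=\varepsilon D$ with $D=\mathcal M(A_{\bar\mu})$, and set $b=\varepsilon p^*/p$.

The function $b$ is a real Blaschke product of degree $r$, as in classical gain-margin theory (Tannenbaum, 1980). It satisfies $b(0)=1/D$, $b(\infty)=D$, and $zb'/b=|b'|>0$ on $\mathbb T$. Each set $Z_\pm=\{\zeta:b(\zeta)=\pm1\}$ therefore consists of $r$ distinct points of $\mathbb T$.

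Define $K_0$ by $G_{K_0}(\cdot,\bar\mu)=D-b$, and put

$$\psi(z)=\partial_\mu G_{K_0}(z,\bar\mu)=-K_0(zI-A_{\bar\mu})^{-1}A_p(zI-A_{\bar\mu})^{-1}B,$$

$$S_\pm=\sum_{\zeta\in Z_\pm}\frac{|\operatorname{Re}\psi(\zeta)|}{|b'(\zeta)|},\qquad \hat\gamma=\frac{D+1}{D-1}\Bigl[1-\eta\Bigl(\frac{S_+}{D+1}+\frac{S_-}{D-1}\Bigr)\Bigr].$$

**Proposition 3.** *Under Assumption 3, there are $\eta_0,C>0$, depending only on $A,A_p,B,\mathcal I$, such that the following hold for $0<\eta\le\eta_0$.*

*(a) If $\gamma_c<\hat\gamma-C\eta^2$, then P1 holds.*

*(b) If $A_\mu$ is antistable on $\mathcal I$, then P3 implies $\gamma_c\le\hat\gamma+C\eta^2$.*

*(c) If $A_\mu$ is antistable on $\mathcal I$ and, for every $\bar\mu\in\mathcal I$, $\operatorname{Re}\psi$ has no zero in $Z_+\cup Z_-$, then P1, P2 and P3 are equivalent.*

**Proof.** The objects $p,b,K_0,\psi,Z_\pm$ vary continuously with $\bar\mu$ in the compact set $\mathcal I$. All constants implied by $O(\cdot)$ below therefore depend only on $A,A_p,B,\mathcal I$. We take $\eta$ sufficiently small throughout.

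Suppose that $K-K_0=O(\eta)$ and put $\delta=G_{K-K_0}(\cdot,\bar\mu)$. In a fixed annulus around $\mathbb T$, we have $\delta,\delta'=O(\eta)$ and, for $|u|\le1$,

$$G_K(z,\bar\mu+u\eta)=D-b(z)+\delta(z)+u\eta\psi(z)+O(\eta^2). \tag{13}$$

By (2), $A_{\bar\mu}+D^{-1}BK_0$ has characteristic polynomial $\det(zI-A_{\bar\mu})b(z)/D$, so it is Schur. Thus $A_{\bar\mu}+D^{-1}BK$ is Schur for every such $K$. This will supply condition (ii) of Lemma 1, with $t_0=D$.

*Step 1: interpolation on $Z=Z_+\cup Z_-$.* Define

$$\langle f\rangle_\pm=(D\mp1)\sum_{\zeta\in Z_\pm}\frac{f(\zeta)}{|b'(\zeta)|}.$$

Let $\delta=q/p$ with $q$ real and $\deg q<r$. The function $\delta(z)/(z(b(z)\mp1))$ decays like $z^{-2}$ or faster, and its poles lie in $\{0\}\cup Z_\pm$. Its residues sum to zero, which gives

$$\langle\delta\rangle_+=\langle\delta\rangle_-=D\delta(0). \tag{14}$$

This is an instance of the quadrature formula of Clark (1972). The choice $\delta=D-b$ gives $\langle1\rangle_\pm=D\pm1$.

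The set $Z$ has $2r$ points, is closed under conjugation, and contains $1$ and $-1$. So the real functions on $Z$ with $f(\bar\zeta)=f(\zeta)$ form a space of dimension $r+1$. We claim that $\delta\mapsto\operatorname{Re}\delta|_Z$ is a bijection onto its hyperplane $\langle f\rangle_+=\langle f\rangle_-$. By (14) and a dimension count, only injectivity needs proof.

If $\operatorname{Re}\delta$ vanishes on $Z$, then $|p|^2\operatorname{Re}\delta$ and $|p|^2\operatorname{Im}b$ are trigonometric polynomials of degree at most $r$ with $2r$ common zeros. The second is nonzero, so the first is a multiple of it. The first is even and the second is odd, hence $\operatorname{Re}\delta=0$ on $\mathbb T$. Since $\delta$ is analytic on the closed disc, it is constant. It vanishes at infinity, so $\delta=0$.

*Step 2: proof of (a).* Let $\tau_\pm=(D\mp1)S_\pm/(D\pm1)$. Prescribe

$$\operatorname{Re}\delta(\zeta)=\pm\eta\bigl(\tau_\pm-|\operatorname{Re}\psi(\zeta)|\bigr),\qquad\zeta\in Z_\pm.$$

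Both brackets of these data are zero. Step 1 and controllability provide such a $\delta$ and a corresponding gain $K=K_0+O(\eta)$.

Let $t$ be a real point of the convex hull in Lemma 1(i), at some $z\in\mathbb T$. Then $t$ equals the right side of (13) for some $|u|\le1$. Imaginary parts give $\operatorname{Im}b(z)=O(\eta)$. Since $\arg b$ increases along $\mathbb T$ at a rate bounded below, $z=\zeta+O(\eta)$ for some $\zeta\in Z_\pm$. As $|b(z)|=1$, we have $\operatorname{Re}b(z)=\pm1+O(\eta^2)$. Real parts now give

$$t=D\mp1+\operatorname{Re}\delta(\zeta)+u\eta\operatorname{Re}\psi(\zeta)+O(\eta^2).$$

Hence, for a suitable constant $C_1$, either

$$t\le t_-:=D-1+\eta\tau_++C_1\eta^2\qquad\text{or}\qquad t\ge t_+:=D+1-\eta\tau_--C_1\eta^2.$$

Since $t_+/t_-=\hat\gamma+O(\eta^2)$, Lemma 1 proves (a).

*Step 3: near the threshold, every feasible gain is close to $K_0$.* From now on $A_\mu$ is antistable, so $r=n$, and $K$ is a gain as in P3. If the hypothesis of (a) holds, there is nothing left to prove. We may therefore assume $\gamma_c\ge\frac{D+1}{D-1}-O(\eta)$. After rescaling $\lambda_1$, $\lambda_2$ and $K$, we may also assume $\lambda_1=1/(D+1)$.

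Let $\chi_j$ be the characteristic polynomial of $A_{\mu_1}+\lambda_jBK$. Its zeros lie in the unit disc, so its coefficients are bounded. Controllability then gives $K=O(1)$.

Put $D_1=|\det A_{\mu_1}|=D+O(\eta)$ and $c_j=\varepsilon\chi_j(0)\in(-1,1)$. By (2), $c_j=D_1(1-\lambda_jG_K(0,\mu_1))$. Hence $D_1-c_2=\gamma_c(D_1-c_1)$, that is,

$$\gamma_c(1-c_1)+(1+c_2)=D_1+1-\gamma_c(D_1-1)\le O(\eta).$$

Both terms on the left are positive. It follows that

$$c_1=1+O(\eta),\qquad c_2=-1+O(\eta),\qquad 1/\lambda_2=D-1+O(\eta).$$

We use the Schur–Cohn recursion (Jury, 1964). If a real monic $\chi$ has all its zeros in the open unit disc, then so does the monic polynomial $(\chi-\chi(0)\chi^*)/(z(1-\chi(0)^2))$. In particular, the latter has bounded coefficients. Therefore, coefficientwise,

$$\chi_1=\varepsilon\chi_1^*+O(\eta),\qquad\chi_2=-\varepsilon\chi_2^*+O(\eta).$$

Write $\delta=G_{K-K_0}(\cdot,\bar\mu)=q/p$. By (2),

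$$(D+1)\chi_1=p+\varepsilon p^*-q+O(\eta),\qquad(D-1)\chi_2=-p+\varepsilon p^*-q+O(\eta).$$

Thus $q(z)$ equals both $\varepsilon z^nq(1/z)$ and $-\varepsilon z^nq(1/z)$ up to $O(\eta)$. We conclude that $q=O(\eta)$ and $K-K_0=O(\eta)$, so (13) applies.

*Step 4: proof of (b).* For $\zeta\in Z_\pm$, choose $u_\zeta\in\{-1,1\}$ with $u_\zeta\operatorname{Re}\psi(\zeta)=\pm|\operatorname{Re}\psi(\zeta)|$, and let $\mu_\zeta=\bar\mu+u_\zeta\eta$. Put $t_\zeta=1/\lambda_2$ on $Z_+$ and $t_\zeta=1/\lambda_1$ on $Z_-$.

The matrix $A_{\mu_\zeta}+t_\zeta^{-1}BK$ is one of the four in P3. It is within $O(\eta)$ of $A_{\bar\mu}+(D\mp1)^{-1}BK_0$, whose eigenvalues are simple and form the set $Z_\pm$. So it has an eigenvalue $z_\zeta=\zeta+O(\eta)$, with $|z_\zeta|<1$ and $G_K(z_\zeta,\mu_\zeta)=t_\zeta$. Using $\zeta b'(\zeta)=\pm|b'(\zeta)|$ in (13) and taking real parts, we get

$$t_\zeta=D\mp1\mp|b'(\zeta)|\log|z_\zeta|+\operatorname{Re}\delta(\zeta)\pm\eta|\operatorname{Re}\psi(\zeta)|+O(\eta^2).$$

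Since $\log|z_\zeta|<0$, this gives

$$\begin{aligned}1/\lambda_2-(D-1)&\ge\operatorname{Re}\delta+\eta|\operatorname{Re}\psi|-O(\eta^2)&&\text{on }Z_+,\\ \operatorname{Re}\delta&\ge\eta|\operatorname{Re}\psi|-O(\eta^2)&&\text{on }Z_-.\end{aligned}$$

Apply $\langle\cdot\rangle_+$ to the first line and $\langle\cdot\rangle_-$ to the second. Eliminating $\delta$ by (14) yields

$$(D+1)\bigl(1/\lambda_2-(D-1)\bigr)\ge\eta(D-1)S_++\eta(D+1)S_--O(\eta^2).$$

As $\gamma_c=(D+1)\lambda_2$, this proves (b), after enlarging $C$ if necessary.

*Step 5: proof of (c).* Keep the same $K$. Suppose that, for some $z\in\mathbb T$, the convex hull in Lemma 1(i) contains a point $t\in[1/\lambda_2,1/\lambda_1]$. As in Step 2, $z=\zeta+O(\eta)$ for some $\zeta\in Z_\pm$. Within distance $O(\eta)$ of $(\zeta,\bar\mu)$,

$$\partial_\mu G_K=\psi(\zeta)+O(\eta),\qquad z\,\partial_zG_K=\mp|b'(\zeta)|+O(\eta).$$

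Note that $\mu_\zeta-\mu=u_\zeta|\mu_\zeta-\mu|$ on $[\mu_1,\mu_2]$. Integrate the first derivative from $\mu$ to $\mu_\zeta$ and take the convex combination that defines $t$. Integrate the second from $z_\zeta$ to $z$. For some $\ell\ge0$, we obtain

$$\begin{aligned}G_K(z,\mu_\zeta)-t&=\ell\,\bigl(u_\zeta\psi(\zeta)+O(\eta)\bigr),\\ G_K(z,\mu_\zeta)-t_\zeta&=\bigl(\mp|b'(\zeta)|+O(\eta)\bigr)\log(z/z_\zeta).\end{aligned}$$

Subtract, solve for the logarithm, and take real parts. Since $\pm(t-t_\zeta)=|t-t_\zeta|$,

$$|b'(\zeta)|\log|z_\zeta|=|t-t_\zeta|\bigl(1+O(\eta)\bigr)+\ell\,\bigl(|\operatorname{Re}\psi(\zeta)|+O(\eta)\bigr).$$

By hypothesis and compactness, $|\operatorname{Re}\psi(\zeta)|$ is bounded away from zero. The right side is therefore nonnegative for small $\eta$, which contradicts $|z_\zeta|<1$.

The union of the convex hulls over $z\in\mathbb T$ is compact, so it also avoids an open interval containing $[1/\lambda_2,1/\lambda_1]$. Lemma 1 gives P1, and Remark 1 completes the proof. ∎

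**Remark 5.** For weak coupling, the hypothesis of (c) is generic. Let $(A,B)$ be controllable and $A$ antistable. At $\bar\mu=0$, the number $\operatorname{Re}\psi(\zeta)$ is a linear functional of $A_p$. This functional is nonzero, because it equals $-(D\mp1)^2$ at $A_p=BK_0$. Hence, for every $A_p$ outside at most $n+1$ hyperplanes, (c) applies on some interval $\mathcal I=[0,\mu_{\max}]$ with $\mu_{\max}>0$. For sufficiently weak coupling, the six-agent LIMAS of Remark 1 is then a worst case among all networks in $\mathcal R$, commuting or not.

## 4. Numerical Examples

All values below follow from the formulas by direct calculation. In each example $B=[0\ \ 1]^\top$.

**Non-commuting graphs.** Turan et al. (2020) simulate $A=\begin{bmatrix}1&2\\0&1.5\end{bmatrix}$ and $A_p=0.3A$ on a physical four-cycle with weights $0.1$. Their Figure 1 shows a star as communication graph, but their simulation uses a complete graph to obtain commutativity.

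We keep the star, with unit weights. The Laplacians do not commute, since the alternating eigenvector of the cycle has a simple eigenvalue and is not an eigenvector of the star. Here $\operatorname{spec}\Theta=\{0.88,0.94\}$, $\operatorname{spec}L_c=\{1,4\}$ and $\mathcal M(\bar A)=1.41$. For $k=0.364$, Weyl's inequalities give $\|\Theta-kL_c\|\le0.576$. As $0.576\cdot1.41<0.94$, Proposition 1 shows that this LIMAS is consensusable.

**An exact threshold.** Take $A=\begin{bmatrix}5&1\\0&5\end{bmatrix}$, $A_p=\alpha A$, and a complete communication graph with uniform weights. Let the extreme eigenvalues of $\Theta$ be $a_1\in[0.8,1]$ and $a_2=1$, so that (6) holds. By Remark 3, the LIMAS is consensusable exactly when $25a_1+1/a_1>24$, that is, when $1-a_1<0.0836\ldots$ Condition (5) requires $1-a_1<0.00081$.

**Non-proportional coupling.** Take $A=\begin{bmatrix}1&1\\3&1\end{bmatrix}$, $A_p=\begin{bmatrix}1&0\\1&1\end{bmatrix}$ and $\bar\mu=1$. Then

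$$b=\frac{2z^2-1}{z^2-2},\qquad\psi=\frac{3(1+2z)}{(z^2-2)^2},\qquad Z_+=\{i,-i\},\qquad Z_-=\{1,-1\}.$$

This gives $D=2$, $S_+=1$ and $S_-=2$. All parts of Proposition 3 apply on a small interval around $\bar\mu$, and the threshold for $\gamma_c$ is $3-7\eta+O(\eta^2)$. Applying (1) to each $A_\mu$ separately gives only the upper bound $3-2\eta+O(\eta^2)$.

## 5. Conclusion and Future Perspectives

Spectral consensusability conditions for single-input LIMASs do not require commuting Laplacians. For proportional coupling, we obtained a sufficient condition that is optimal in terms of the Mahler measure and, under Assumption 2, the exact threshold for a spectral class. For arbitrary coupling with antistable modes and a narrow physical spectrum, we found the threshold up to a second-order error, and an exact four-system criterion in the nondegenerate case.

The equivalences concern classes of networks, apart from the cases in Remark 3, and they exclude stable modes. The constants $\eta_0$ and $C$ are not explicit. Exact conditions for a prescribed non-commuting pair of graphs, and for arbitrary $A_p$ with a wide physical spectrum, are not obtained here and are natural next questions.
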